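# A Matching Lower Bound for Online Resource Allocation in Episodic MDPs with Concave–Convex Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Overman and Lee (2023) study how to allocate a budget $TH\rho$ over $T$ episodes of a Markov decision process with $S$ states, $A$ actions, horizon $H$ and unknown transitions, when an i.i.d. request is observed before each episode. Their regret bound has leading term $\tilde O(\rho^{-1}H^{3/2}S\sqrt{AT})$, a factor $\rho^{-1}\sqrt S$ above the lower bound for ordinary reinforcement learning. Their rewards and consumption are linear in the occupancy measure. We show that their rate is minimax optimal, up to one logarithmic factor, once rewards may be concave and consumption convex, both Lipschitz. Their algorithm keeps its rate on this larger class, and every algorithm has regret $\Omega(\min\{HT,\rho^{-1}H^{3/2}S\sqrt{AT}\})$. The lower bound needs $A\ge2$, $S\gtrsim\ln(AH)$ and $H\gtrsim\ln S$. It holds for every $\rho$ when only trajectories are observed, and for $\rho\ge1/(SA)$ when noisy realized rewards and consumption are also observed. In the first case, for $T\ge S$, it holds up to a factor $\ln S$ with at most $SAH$ request types that share one simple nonlinear term.

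## 1 INTRODUCTION

In online resource allocation, requests arrive one at a time, and serving them earns rewards while depleting a common budget. In the model of Balseiro et al. (2023), the decision-maker sees the reward and consumption functions of a request, which may be nonlinear, and responds with one action. Lee et al. (2023) replace this action by a policy for a Markov decision process (MDP) with unknown transitions. They call the resulting protocol the *observe-then-decide* regime. Against a clairvoyant who may use a different policy for each request, their online dual method has expected regret
$$\tilde O\big(\rho^{-1}(H^{3/2}S\sqrt{AT}+H^{5/2}S^2A)\big).$$
They compare this with the lower bound $\Omega(H^{3/2}\sqrt{SAT})$ of Domingues et al. (2021), whose instance has one fixed reward and no budget. That comparison leaves the factors $\sqrt S$ and $\rho^{-1}$ unexplained.

The factor $\sqrt S$ is the cost of estimating each transition distribution in full, as opposed to estimating a few expectations under it. This cost is unavoidable when one must prepare for all reward functions at once (Jin et al., 2020), or when rewards are chosen adversarially (Wu et al., 2021). Neither argument applies to i.i.d. requests. Indeed, for a list of linear rewards fixed in advance, the sample complexity grows only logarithmically with the length of the list (Zhang et al., 2020; Chen and Zhang, 2026).

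We study the observe-then-decide regime with nonlinear requests. The reward is a concave function of the occupancy measure, and the consumption is a convex one. Such functions arise when a policy is applied to a population and the outcome depends on congestion or imbalance. They are standard in convex reinforcement learning (Rosenberg and Mansour, 2019; Brantley et al., 2020; Moreno et al., 2025), although these works compare with a single fixed policy.

We consider two kinds of feedback. In the *metered* setting, the decision-maker sees a trajectory together with the realized reward and consumption, and may never exceed the budget. This setting contains the linear instances of Lee et al. In the *unmetered* setting, only the trajectory is seen, as is usual in convex reinforcement learning, and the budget must hold in expectation.

**Our Contributions** We determine the minimax regret for concave–convex requests up to a factor $\ln(HSAT)$. The lower bounds assume $A\ge2$, $S\gtrsim\ln(AH)$ and $H\gtrsim\ln S$.

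The main result is the lower bound $\Omega(\min\{HT,\rho^{-1}H^{3/2}S\sqrt{AT}\})$ (Theorem 2). It holds for every $T$, even if the request distribution is known. In the metered setting it requires $\rho\ge1/(SA)$. Concave rewards alone, with no consumption, already force the linear dependence on $S$. To our knowledge, this is the first regret lower bound of order $S\sqrt{AT}$ for tabular MDPs with i.i.d. objectives.

The requests in Theorem 2 have exponentially many linear pieces. In the unmetered setting, for $T\ge S$, Theorem 3 gives the same bound up to a factor $\ln S$ with at most $SAH$ request types. These differ only in their linear parts, and their common nonlinear part is a sum of fewer than $S$ absolute values.

Finally, the method of Lee et al., with an adjusted stopping rule, has regret $O(\rho^{-1}H^{3/2}S\sqrt{AT}\ln(HSAT))$ on the whole class, with no additive term (Theorem 1).

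Our lower bounds do not cover purely linear requests or the decide-then-observe regime of Lee et al. They show that any polynomial improvement of the leading term in the observe-then-decide regime must use a property of linear requests beyond convexity and Lipschitz continuity.

## 2 PROBLEM SETTING

**Finite-horizon Episodic MDP** The MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A=[A]$, horizon $H$, a known initial distribution and an unknown kernel $P(s'\mid s,a,h)$. The occupancy measure of a policy $\pi(a\mid s,h)$ is
$$q^{P,\pi}(s,a,h)=\mathbb P[s_h=s,\ a_h=a].$$
These measures form a polytope $\Delta(P)$ (Altman, 1999), which is contained in
$$\mathcal Q=\Big\{q\ge0:\ \sum_{s,a}q(s,a,h)=1\text{ for every }h\in[H]\Big\}.$$

**Concave–Convex Requests** A request is a pair of functions $f,g:\mathcal Q\to[0,H]$, where $f$ is concave, $g$ is convex, and both are 1-Lipschitz in the $\ell_1$ norm. Linear functions with coefficients in $[0,1]$ give the requests of Lee et al. The requests $\gamma_t=(f_t,g_t)$, $t\in[T]$, are i.i.d. with distribution $\mathcal D$.

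After seeing $\gamma_t$, the decision-maker chooses a policy $\pi_t$ and observes one trajectory. Write $q_t=q^{P,\pi_t}$. The episode yields a reward $F_t\in[0,H]$ and consumes $G_t\in[0,H]$. Given the past, $\gamma_t$ and $\pi_t$, their means are $f_t(q_t)$ and $g_t(q_t)$. For linear requests, one may take the sums along the trajectory. An instance specifies $P$, $\mathcal D$, and the conditional law of $(F_t,G_t)$. The decision-maker may stop permanently between episodes, after which $F_t=G_t=0$.

**Metered and Unmetered Settings** The budget is $B=TH\rho$ with $\rho\in(0,1)$. In the metered setting, $F_t$ and $G_t$ are revealed after episode $t$, and an algorithm is *feasible* if $\sum_tG_t\le B$ almost surely on every instance. In the unmetered setting they are not revealed, and feasibility means $\mathbb E\sum_tG_t\le B$ on every instance. Our lower bounds use only the second, weaker requirement.

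**Regret** The clairvoyant value is
$$\mathrm{OPT}(\vec\gamma)=\max\Big\{\sum_{t=1}^Tf_t(q'_t):\ q'_1,\dots,q'_T\in\Delta(P),\ \sum_{t=1}^Tg_t(q'_t)\le B\Big\}.$$
We consider instances in which this program is almost surely feasible, and set
$$\mathrm{Regret}=\mathbb E\Big[\mathrm{OPT}(\vec\gamma)-\sum_{t=1}^TF_t\Big].$$
The notations $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. For the lower bounds we assume
$$A\ge2,\qquad S\ge C\ln(AH),\qquad H\ge8\log_2S,\tag{1}$$
where $C$ is a sufficiently large absolute constant. In particular, $S$ and $H$ are large.

## 3 FORMULATION

### 3.1 Confidence Sets and Occupancy Measures

Let $N_t(s,a,h)$ count the visits to $(s,a,h)$ before episode $t$, and let $\bar P_t$ be the empirical kernel, set to zero on unvisited triples. Put $\iota=\ln(8HSAT^2)$. The confidence set $\mathcal P_t$ of Lee et al., with their parameter $\delta=1/(8T)$, consists of the kernels $\widehat P$ that satisfy, entrywise,
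$$|\widehat P-\bar P_t|\le2\sqrt{\frac{\bar P_t\,\iota}{\max\{1,N_t-1\}}}+\frac{14\iota}{3\max\{1,N_t-1\}}.$$

**Lemma 3.1** (Lee et al., 2023, Lemmas 3.2 and B.1). *With probability at least $1-1/(2T)$, we have $P\in\mathcal P_t$ for all $t$. If $P\in\mathcal P_t$, then every $\widehat P\in\mathcal P_t$ satisfies, entrywise,*
$$|\widehat P-P|\le6\sqrt{\frac{P\iota}{\max\{1,N_t\}}}+\frac{94\iota}{\max\{1,N_t\}}.$$

To pass from kernels to occupancy measures, we use the approximate subadditivity of squared Hellinger distance. Inequalities of this kind are due to Jayram (2009) and Foster et al. (2021). Appendix A proves the version we need.

**Lemma 3.2.** *For kernels $P,\widehat P$ and a policy $\pi$, let*
$$d(s,a,h)=\sum_{s'}\Big(\sqrt{\widehat P(s'\mid s,a,h)}-\sqrt{P(s'\mid s,a,h)}\Big)^2,\qquad D=\sum_{h<H}\sum_{s,a}q^{P,\pi}(s,a,h)\,d(s,a,h).$$
*Then $\|q^{\widehat P,\pi}-q^{P,\pi}\|_1\le22H\sqrt D$.*

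### 3.2 A Family of Hard MDPs

Both lower bounds use the same family. Its routing and waiting stages follow Domingues et al. (2021). Its paired perturbations of the uniform distribution follow Paninski (2008).

Assume (1). Let $n$ be the largest power of two with $8n\le S$, and put
$$L=\lfloor H/4\rfloor,\qquad J=nA,\qquad K=n(A-1)L.$$
Then $n>S/16$ and $nK=\Omega(S^2AH)$. By Lemma E.1, there is a code $\Theta\subseteq\{\pm1\}^n$ with $|\Theta|\ge e^{n/8}$ whose distinct elements differ in at least $n/4$ coordinates. For $C$ large, (1) gives
$$K\le|\Theta|,\qquad J\le e^{n/32}.$$

The states are $n$ *lanes*, the states $\mathrm{tag}(j,b)$ and $\mathrm{test}(j,b)$ for $j\in[n]$ and $b=\pm1$, and two states $\mathrm{def}$ and $\bot$. This uses $5n+2\le S$ states, and the rest are unreachable. All states other than lanes are absorbing. An episode starts in lane 1 and has the following stages.

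1. **Admission** (one step). Action 1 *declines* and leads to $\bot$. Any other action *accepts* and stays in lane 1.
2. **Routing** ($\log_2n$ steps). From lane $s$, action 1 leads to lane $2s-1$, and the other actions lead to lane $2s$.
3. **Guessing** ($L$ steps). The lane is unchanged whatever the action, except that the last step returns to lane 1.
4. **Routing** again, as in stage 2.
5. **Probing** ($L$ steps). Action 1 waits in the current lane. Playing $a\ne1$ in lane $s$ at step $h$ is the *probe* $c=(s,a,h)$. Let $\mathcal C$ be the set of these $K$ probes. Playing action 1 at the last step of this stage is the *default probe* $0$.

By (1), at least $L$ steps remain after stage 5.

Each $c\in\mathcal C$ has a known tag $\sigma_c\in\Theta$, with distinct probes having distinct tags. It also has an unknown parameter $\theta_c\in[-1,1]^n$. For a scale $\epsilon\in(0,1/8]$, probe $c$ leads to
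$$\mathrm{tag}(j,\sigma_{cj})\ \text{ with probability }\frac1{2n},\qquad\mathrm{test}(j,b)\ \text{ with probability }\frac{1+\epsilon b\theta_{cj}}{4n}.$$
The default probe leads to $\mathrm{def}$ with probability $1/2$, and otherwise to a uniformly random test state. Only $\vec\theta=(\theta_c)_{c\in\mathcal C}$ is unknown.

We use the following linear functions on $\mathcal Q$. Let $r(q)$ be the sum of all entries of $q$, except those at state $\bot$ and the entry for declining at step 1. For a *guess* $i=(s,a)\in[n]\times[A]$, let $x_i(q)$ be the average of $q(s,a,h)$ over the guessing steps. Finally, let
$$\bar q(s)=\frac1L\sum_{h>H-L}\sum_aq(s,a,h),$$
$$y_j(q)=\bar q(\mathrm{test}(j,1))-\bar q(\mathrm{test}(j,-1)),\qquad z_c(q)=\sum_{j=1}^n\bar q(\mathrm{tag}(j,-\sigma_{cj})).$$

Suppose that a policy accepts with probability $u$ and uses probe $c$ with probability $w_c$. Then $w_0+\sum_{c\in\mathcal C}w_c=u$, and its occupancy measure satisfies
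$$r=Hu,\quad\sum_ix_i=u,\quad\bar q(\mathrm{def})=\frac{w_0}2,\quad y=\frac\epsilon{2n}\sum_{c\in\mathcal C}w_c\theta_c,\quad z_c\ge\frac18\sum_{c'\in\mathcal C\setminus\{c\}}w_{c'}.\tag{2}$$
The inequality follows from the distance between tags. Also, $z_c=0$ if $w_c=u$. For a given policy, $u$, $w$, $x$ and $z_c$ do not depend on $\vec\theta$.

### 3.3 Requests Built from Penalties

A *penalty* is a convex function $\psi:\mathcal Q\to[0,1]$ that is $(1/L)$-Lipschitz in $\ell_1$ and vanishes on policies that always decline. Put $\kappa=L/(2H)\in[1/10,1/8]$. A penalty and an offset $\beta\in[0,\rho_*]$ define a request in either of two forms:
$$\begin{aligned}
&\textbf{Budget form }(\rho\le\tfrac12,\ \rho_*=\rho):&&f=r,&&g=(\rho-\kappa\beta)r+\kappa H\psi,\\
&\textbf{Reward form }(\rho_*=1):&&f=\tfrac H4+(\tfrac14+\kappa\beta)r-\kappa H\psi,&&g=0.
\end{aligned}$$
Both are valid requests, because $\kappa H\psi$ is $\frac12$-Lipschitz and takes values in $[0,H/8]$.

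In the budget form, $F_t=H$ if the trajectory accepts and $F_t=0$ otherwise, while $G_t$ is $H$ times a coin of bias $g_t(q_t)/H$. In the reward form, $G_t=0$ and $F_t$ is $H$ times a coin of bias $f_t(q_t)/H$. Given the request and the policy, the coin is independent of the trajectory.

In both forms, declining consumes nothing and earns at least as much as stopping. We may therefore assume in the lower bounds that the algorithm never stops. Define the *excess* of a policy as $\psi(q)-\beta u$.

**Lemma 3.3.** *Let $\vec\theta$ be random, let the penalties $\psi_t$ be i.i.d. and independent of $\vec\theta$, and let $\omega\in[0,\rho_*]$. For a feasible algorithm, let $u_t$ and $E_t$ be the acceptance probability and excess in episode $t$. Let $E_t^\circ$ be the excess of a comparison policy that always accepts and may depend on $\vec\theta$ and $\psi_t$. If*
$$\mathrm{Gap}:=\mathbb E\sum_{t=1}^T\big(\omega(1-u_t)+E_t\big)\ge0,$$
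*then, in either form, the regret averaged over $\vec\theta$ is at least*
$$\frac{\kappa H}{\rho_*}\Big(\frac{\mathrm{Gap}}2-\mathbb E\Big|\sum_{t=1}^TE_t^\circ\Big|\Big).$$

## 4 ONLINE DUAL METHOD AND ITS OPTIMALITY

Algorithm 1 is the method of Lee et al. with function values in place of inner products. Its stopping rule is checked between episodes. Put
$$\eta=\frac1{\rho H\sqrt T},\qquad\Gamma=342\,\iota H^{3/2}S\sqrt{AT}.$$

> **Algorithm 1.** Set $\lambda_1=0$. For $t=1,\dots,T$:
>
> 1. In the metered setting, stop if $\sum_{k<t}G_k>B-H$. In the unmetered setting, stop if $\sum_{k<t}g_k(\widehat q_k)>B-H-\Gamma$.
> 2. Observe $(f_t,g_t)$. Choose $\widehat P_t\in\mathcal P_t$ and $\pi_t$ so that $\widehat q_t=q^{\widehat P_t,\pi_t}$ maximizes $f_t-\lambda_tg_t$.
> 3. Run $\pi_t$ and update the counters.
> 4. Set $\lambda_{t+1}=\max\{0,\lambda_t-\eta(H\rho-g_t(\widehat q_t))\}$.

**Theorem 1.** *In both settings, Algorithm 1 is feasible. On every instance with concave–convex requests,*
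$$\mathrm{Regret}=O\Big(\min\big\{HT,\ \rho^{-1}H^{3/2}S\sqrt{AT}\,\ln(HSAT)\big\}\Big).$$

The next theorem shows that, within its range of parameters, at most the logarithm can be removed.

**Theorem 2.** *Assume (1), and let $T\ge1$ and $\rho\in(0,1)$. The following hold for every feasible algorithm, even one that knows $\mathcal D$.*

*(a) In both settings, there is an instance with concave rewards and zero consumption on which*
$$\mathrm{Regret}=\Omega\big(\min\{HT,\ H^{3/2}S\sqrt{AT}\}\big).$$

*(b) In the unmetered setting, and in the metered setting if $\rho\ge1/(SA)$, there is an instance with concave–convex requests on which*
$$\mathrm{Regret}=\Omega\big(\min\{HT,\ \rho^{-1}H^{3/2}S\sqrt{AT}\}\big).$$
*For $\rho\le1/2$, all requests of this instance have the same linear reward function.*

Without metering, much simpler requests are almost as hard.

**Theorem 3.** *Assume (1), and let $T\ge S$ and $\rho\in(0,1)$. For every feasible algorithm in the unmetered setting, even one that knows $\mathcal D$, there is an instance with concave–convex requests on which*
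$$\mathrm{Regret}=\Omega\Big(\min\Big\{\frac{HT}{\ln S},\ \rho^{-1}H^{3/2}S\sqrt{\frac{AT}{\ln S}}\Big\}\Big).$$
*Here $\mathcal D$ is uniform on at most $SAH$ requests. They are affine except for one common term, which up to sign is a sum of at most $S/8$ absolute values of linear functions. With $\rho^{-1}$ replaced by $1$, the bound holds for such an instance with zero consumption.*

We do not determine the minimax regret in the metered setting when $\rho<1/(SA)$.

## 5 REGRET ANALYSIS

### 5.1 Regret of the Online Dual Method

Let $\tau$ be the number of episodes that Algorithm 1 runs. Lemmas 3.1 and 3.2 give the following estimate.

**Lemma 5.1.** $\mathbb E\sum_{t\le\tau}\|\widehat q_t-q_t\|_1\le\Gamma$.

Since requests are Lipschitz, this controls the errors in both reward and consumption. The dual argument of Balseiro et al. (2023) and Lee et al. (2023) then yields Theorem 1. Appendix B gives the details.

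### 5.2 Lower Bound for General Concave–Convex Requests

Each request will name a probe $c$ and ask for a fresh random hash of $\theta_c$. A good estimate of any one linear function of $\theta_c$ is of little use here: the algorithm must essentially identify the codeword, which takes order $n/\epsilon^2$ observations.

The hash is embedded in a convex function by taking a maximum over codewords, a device that Feldman (2016) used in stochastic convex optimization. Letting the best action depend on both the context and the hypothesis is familiar from contextual bandits (Agarwal et al., 2012). Making good and bad actions differ only in consumption is familiar from bandits with knapsacks (Badanidiyuru et al., 2018).

Let the $\theta_c$ be independent and uniform on $\Theta$. A request is indexed by a uniform $c\in\mathcal C$ and an independent, uniformly random function $\phi:\Theta\to[n]\times[A]$. Its penalty is
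$$\psi_{c,\phi}=\Big[z_c+\bar q(\mathrm{def})-\frac\epsilon4\sum_ix_i+\max_{\theta\in\Theta}\Big(\langle\theta,y\rangle-\frac\epsilon4x_{\phi(\theta)}\Big)\Big]_+.\tag{3}$$
This is a maximum of linear functions whose coefficients are at most $1/L$ in absolute value. It is at most $\sum_s\bar q(s)=1$ and vanishes under declining, so it is a penalty. We take
$$\epsilon=\frac1{64}\min\Big\{\rho_*,\sqrt{\frac{nK}T}\Big\},\qquad\beta=0,\qquad\omega=\frac\epsilon4.$$

**Lemma 5.2.** *Let $\theta_c\in\Theta$, and let the other parameters be arbitrary in $[-1,1]^n$. For any policy, put $o=u-w_c$ and $\zeta=z_c+\bar q(\mathrm{def})$. Then $o/8\le\zeta\le1/2$, and*
$$\psi_{c,\phi}=\zeta+\frac\epsilon4\big(u-x_{\phi(\theta_c)}\big)+\xi\qquad\text{with }|\xi|\le\epsilon o.$$
*In particular, $\psi_{c,\phi}\ge\frac o{16}+\frac\epsilon4(u-x_{\phi(\theta_c)})$.*

Let $(c_t,\phi_t)$ index request $t$, and let $x_t^*=x_{\phi_t(\theta_{c_t})}(q_t)$ be the weight that the algorithm puts on the correct guess.

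**Lemma 5.3.** *For the budget form in the metered setting, assume $\rho\ge1/(SA)$. Then, in both forms and both settings, every algorithm satisfies $\mathbb E\,x_t^*\le1/2$ for all $t\in[T]$.*

The difficulty in Lemma 5.3 comes from the meter. A coin of bias about $\rho$ can reveal order $\epsilon^2/\rho$ nats, far more than a trajectory does. However, it does so only in proportion to $x_t^*$, and $x_t^*$ has mean $O(1/J)$ as long as the true codeword has exponentially small posterior probability. Appendix C combines these two facts through a stopping time.

**Proof of Theorem 2.** The comparison policy accepts, plays the guess $\phi_t(\theta_{c_t})$ throughout the guessing stage, and uses probe $c_t$. Its excess is zero by Lemma 5.2. For the algorithm, the same lemma gives
$$\omega(1-u_t)+E_t\ge\frac\epsilon4(1-x_t^*).$$
Thus $\mathrm{Gap}\ge\epsilon T/8$ by Lemma 5.3. By Lemma 3.3, some $\vec\theta$ has
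$$\mathrm{Regret}\ge\frac{\epsilon HT}{160\rho_*}=\Omega\big(\min\{HT,\ \rho_*^{-1}H^{3/2}S\sqrt{AT}\}\big).$$
The reward form proves (a), and also (b) for $\rho>1/2$. The budget form proves (b) for $\rho\le1/2$. The distribution $\mathcal D$ does not depend on $\vec\theta$, so the algorithm may know it. ∎

### 5.3 Lower Bound for Few Request Types

Now request $c$ offers a choice between the default probe, which has a known cost, and probe $c$, whose cost is proportional to $\|\theta_c\|_1$. Estimating this norm is almost as hard as estimating $\theta_c$. We use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). For the corresponding results on a single discrete distribution, see Valiant and Valiant (2011) and Jiao et al. (2018).

Let $k$ be the least even integer with $k\ge\log_2n+5$. Lemma E.2 gives distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and whose absolute means $v_0,v_1$ satisfy $v_1-v_0=\Omega(1/k)$. Independently for each $c$, draw a fair bit $Z_c$, and then draw the coordinates of $\theta_c$ i.i.d. from $\nu_{Z_c}$. Put
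$$N=\lceil32T/K\rceil,\qquad m=\max\{k,\lceil3N/n\rceil\},\qquad\epsilon=\tfrac18\min\{\rho_*,\sqrt{k/m}\},$$
$$\alpha=\tfrac\epsilon4(v_0+v_1),\qquad\omega=\tfrac\epsilon4(v_1-v_0),\qquad\beta=\alpha-\tfrac\omega2.$$
All of $\alpha,\omega,\beta$ lie in $[0,\epsilon/2]$. The index $c_t$ of request $t$ is uniform on $\mathcal C$, and the penalty of request $c$ is
$$\psi_c=\|y\|_1+z_c+2\alpha\,\bar q(\mathrm{def}).\tag{4}$$
It is a penalty for the same reasons as (3). Its only nonlinear term is $\|y\|_1$, the total imbalance within the pairs of test states.

Write $w_{t,c}$ for the probability that $\pi_t$ uses probe $c$.

**Lemma 5.4.** *In the unmetered setting, every algorithm satisfies $\mathbb E[w_{t,c_t}(2Z_{c_t}-1)]\ge-1/8$ for all $t\in[T]$.*

**Proof of Theorem 3.** Let $M_c=\frac\epsilon{2n}\|\theta_c\|_1$. Given $Z_c$, it has mean $\alpha+(2Z_c-1)\omega$ and standard deviation at most $\epsilon/(2\sqrt n)$.

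For any policy, put $o'=u-w_c-w_0$. By (2) and the triangle inequality,
$$\psi_c\ge w_cM_c-\frac{\epsilon o'}2+\frac{o'}8+\alpha w_0\ge w_cM_c+\alpha(u-w_c),$$
where we used $\frac18-\frac\epsilon2\ge\alpha$. Hence
$$\omega(1-u_t)+E_t\ge\frac\omega2+w_{t,c_t}(M_{c_t}-\alpha).$$
Lemma 5.4 now gives
$$\mathrm{Gap}\ge T\Big(\frac{3\omega}8-\frac\epsilon{2\sqrt n}\Big).$$

On request $c$, the comparison policy uses probe $c$ if $Z_c=0$, and the default probe otherwise. Its excess $Y_c$ is $M_c-\beta$ or $\alpha-\beta$, respectively. The $Y_c$ are independent, have mean zero and satisfy $|Y_c|\le\epsilon/2$. Since $T,K\ge n$,
$$\mathbb E\Big|\sum_tY_{c_t}\Big|\le\frac\epsilon2\sqrt{T+\frac{T^2}K}\le\frac{\epsilon T}{\sqrt n}.$$
We have $\omega=\Omega(\epsilon/\ln n)$, and $n$ is large. Therefore $\mathrm{Gap}/2-\mathbb E|\sum_tY_{c_t}|\ge\omega T/8$. By Lemma 3.3, some $\vec\theta$ has regret at least $\omega HT/(80\rho_*)$.

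Finally, $m\le2k+96T/(nK)$, so
$$\omega=\Omega\Big(\min\Big\{\frac{\rho_*}k,\sqrt{\frac{nK}{kT}}\Big\}\Big).$$
As $k=O(\ln S)$, this proves the bound with $\rho_*$ in place of $\rho$. Use the budget form for $\rho\le1/2$. Use the reward form for $\rho>1/2$ and for the last assertion. ∎

## A MISSING PROOFS FOR SECTION 3

**Proof of Lemma 3.2.** Let $\mathrm{TV}$ be the total variation distance between the trajectory laws under $P$ and $\widehat P$. Then $\|q^{\widehat P,\pi}-q^{P,\pi}\|_1\le2H\,\mathrm{TV}$.

For a trajectory drawn under $P$ and for $h<H$, put
$$U_h=\sqrt{\frac{\widehat P(s_{h+1}\mid s_h,a_h,h)}{P(s_{h+1}\mid s_h,a_h,h)}}-1.$$
Given the trajectory up to $(s_h,a_h)$, the variable $U_h$ has mean $-d(s_h,a_h,h)/2$ and second moment at most $d(s_h,a_h,h)$. By orthogonality of martingale differences,
$$\mathbb E\Big|\sum_hU_h\Big|\le\sqrt D+\frac D2,\qquad\mathbb E\sum_hU_h^2\le D.$$
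Moreover,
$$\Big[1-\prod_h(1+U_h)\Big]_+\le\Big|\sum_hU_h\Big|+4\sum_hU_h^2.$$
Indeed, if some $U_h<-1/2$, the right side exceeds 1. Otherwise, apply $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, followed by $1-e^x\le-x$.

Since $[1-x^2]_+\le2[1-x]_+$ for $x\ge0$, we obtain
$$\mathrm{TV}=\mathbb E\Big[1-\prod_h(1+U_h)^2\Big]_+\le2\sqrt D+9D.$$
Thus $\mathrm{TV}\le11\sqrt D$ if $D\le1$, and the same bound is trivial if $D>1$. ∎

**Proof of Lemma 3.3.** In the budget form, episode $t$ has mean reward $Hu_t$ and mean consumption $H(\rho u_t+\kappa E_t)$. Feasibility gives
$$\rho\,\mathbb E\sum_t(1-u_t)\ge\kappa\,\mathbb E\sum_tE_t.$$
Add $\kappa\omega\,\mathbb E\sum_t(1-u_t)$ to both sides and use $\kappa\omega\le\rho$. This shows that the expected total reward is at most $HT-\kappa H\,\mathrm{Gap}/(2\rho)$.

Put $Y=\kappa|\sum_tE_t^\circ|/(T\rho)$. The comparison policies have total reward $HT$ and total mean consumption at most $B(1+Y)$. Mix each of their occupancy measures, with weight $1/(1+Y)$, with that of a declining policy. By convexity, the mixtures are feasible for the clairvoyant program. Hence $\mathrm{OPT}(\vec\gamma)\ge HT(1-Y)$, and the claim follows.

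In the reward form, episode $t$ has mean reward $H(\frac14+\frac{u_t}4-\kappa E_t)$, while the comparison policy earns $H(\frac12-\kappa E_t^\circ)$. Since $\kappa\omega\le1/4$, the average regret is at least $\kappa H(\mathrm{Gap}-\mathbb E|\sum_tE_t^\circ|)$. ∎

## B REGRET ANALYSIS FOR THE ONLINE DUAL METHOD

### B.1 Proof of Lemma 5.1

Suppose $P\in\mathcal P_t$. Fix an entry, and write $a=\iota/\max\{1,N_t\}$. We use
$$\big(\sqrt{\widehat P_t}-\sqrt P\big)^2\le\min\big\{|\widehat P_t-P|,\ (\widehat P_t-P)^2/P\big\}.$$
By Lemma 3.1, the first expression is at most $154a$ if $P\le100a$. The second is at most $(15.4)^2a$ if $P>100a$. Hence $d\le240S\iota/\max\{1,N_t\}$, and Lemma 3.2 gives
$$\|\widehat q_t-q_t\|_1\le341H\sqrt{S\iota W_t},\qquad W_t=\sum_{s,a,h}\frac{q_t(s,a,h)}{\max\{1,N_t(s,a,h)\}}.$$
In expectation, $q_t(s,a,h)$ may be replaced by the indicator of a visit in episode $t$. Summing over the successive visits to each triple gives
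$$\mathbb E\sum_{t\le\tau}W_t\le SAH(2+\ln T)\le SAH\iota.$$
By Cauchy–Schwarz, the episodes with $P\in\mathcal P_t$ contribute at most $341\iota H^{3/2}S\sqrt{AT}$ in expectation. The others contribute at most $2HT/(2T)=H$. ∎

### B.2 Proof of Theorem 1

In the metered setting, feasibility follows from $G_t\le H$. In the unmetered setting, no episode is run if $B<H+\Gamma$. Otherwise $\sum_{t\le\tau}g_t(\widehat q_t)\le B-\Gamma$, and Lemma 5.1 gives $\mathbb E\sum_tG_t\le B$.

The bound $\mathrm{Regret}\le HT$ is immediate. For the other bound, put $v=\mathbb E\,\mathrm{OPT}(\vec\gamma)/T\le H$ and $b_t=H\rho-g_t(\widehat q_t)$. Weak duality gives, for every $\lambda\ge0$,
$$v\le\mathbb E_{(f,g)\sim\mathcal D}\max_{q\in\Delta(P)}\{f(q)+\lambda(H\rho-g(q))\}.$$
The event $\{t\le\tau\}$, the set $\mathcal P_t$ and the multiplier $\lambda_t$ are determined before $\gamma_t$ is drawn. If $P\in\mathcal P_t$, the conditional mean of $f_t(\widehat q_t)+\lambda_tb_t$ is therefore at least $v$. In all cases this quantity is at least $-H\sqrt T/\rho$, because $\lambda_t\le\eta HT$. By Lemma 3.1,
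$$\mathbb E\sum_{t\le\tau}\big(f_t(\widehat q_t)+\lambda_tb_t\big)\ge v\,\mathbb E\tau-\frac{H\sqrt T}\rho.$$

For $\lambda\in[0,1/\rho]$, the dual update satisfies
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\eta(\lambda_t-\lambda)b_t+\eta^2H^2.$$
Summing gives $\sum_{t\le\tau}(\lambda_t-\lambda)b_t\le H\sqrt T/\rho$ on every sample path. Take $\lambda=\rho^{-1}\mathbf 1\{\tau<T\}$ and apply Lemma 5.1 to the rewards. We obtain
$$\mathrm{Regret}\le\Gamma+\frac{2H\sqrt T}\rho+\frac1\rho\,\mathbb E\Big[\mathbf 1\{\tau<T\}\Big(B-\sum_{t\le\tau}g_t(\widehat q_t)\Big)\Big].$$
In the unmetered setting, the last expectation is at most $H+\Gamma$ by the stopping rule. In the metered setting, it is at most
$$H+\mathbb E\Big|\sum_{t\le\tau}\big(G_t-g_t(q_t)\big)\Big|+\Gamma\le H+H\sqrt T+\Gamma,$$
since the summands are martingale differences bounded by $H$. In both cases, $\mathrm{Regret}\le3\Gamma/\rho$. ∎

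## C LOWER BOUND FOR GENERAL CONCAVE–CONVEX REQUESTS

### C.1 Proof of Lemma 5.2

The bound $\zeta\ge o/8$ follows from (2). The tag states and $\mathrm{def}$ together have mass $u/2$, so $\zeta\le1/2$.

Let $y^0=\frac{\epsilon u}{2n}\theta_c$. By (2), $\|y-y^0\|_1\le\epsilon o$. Replacing $y$ by $y^0$ therefore changes the maximum in (3) by at most $\epsilon o$. After the replacement, the term $\theta=\theta_c$ equals
$$\frac{\epsilon u}2-\frac\epsilon4x_{\phi(\theta_c)}\ge\frac{\epsilon u}4.$$
Every other term is at most $\epsilon u/4$, because $\langle\theta,\theta_c\rangle\le n/2$. Hence the expression inside $[\cdot]_+$ has the stated form. Since $\epsilon\le1/16$, it is at least $\frac o{16}+\frac\epsilon4(u-x_{\phi(\theta_c)})\ge0$, so taking the positive part has no effect. ∎

### C.2 Proof of Lemma 5.3

Fix $c\in\mathcal C$. In Steps 1–4, we condition on the algorithm's random seed and on all $\theta_{c'}$ with $c'\ne c$. The parameter $\theta_c$ remains uniform on $\Theta$. Let $\mathcal H_t$ denote everything observed in the first $t$ episodes. It takes finitely many values.

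**Step 1: a reference law.** Define a law $\mathbb Q$ on histories as follows. Requests are drawn as usual, and trajectories are generated with $\theta_c$ replaced by $0$. In the metered setting, the bias of the coin is computed with $\psi_t(q_t)$ replaced by a number $\psi_t^0$:

- If $c_t=c$, let $\psi_t^0=\zeta_t+\epsilon u_t/4$, in the notation of Lemma 5.2.
- If $c_t\ne c$, let $\psi_t^0$ be the penalty of $\pi_t$ in the MDP with $\theta_c$ replaced by $0$.

In both cases $\psi_t^0\in[0,1]$, and $\mathbb Q$ does not depend on $\theta_c$.

**Step 2: the information in one episode.** Let $I_t$ be the Kullback–Leibler divergence from the true law of the feedback in episode $t$ to its law under $\mathbb Q$, given $\theta_c$, $\mathcal H_{t-1}$ and $\gamma_t$. We claim that
$$I_t\le3\epsilon^2w_{t,c}+\epsilon^2\,\mathbf 1\{c_t=c\}\Big(8+\frac J8x_t^*\Big).\tag{5}$$

We bound each divergence by the corresponding $\chi^2$ divergence. The trajectory contributes at most $\epsilon^2w_{t,c}/2$, which proves (5) in the unmetered setting. A coin with true bias $p$ and reference bias $p^0$ contributes at most $(p-p^0)^2/(p^0(1-p^0))$.

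Drop the index $t$ from the policy quantities. If $c_t\ne c$, replacing $\theta_c$ by $0$ moves $y$ by $\epsilon w_c/2$ in $\ell_1$. Together with Lemma 5.2, applied to the request $c_t$, this gives
$$|\psi-\psi^0|\le\frac{\epsilon w_c}2,\qquad\psi^0\ge\frac{w_c}{16}.\tag{6}$$
If $c_t=c$, Lemma 5.2 gives
$$(\psi-\psi^0)^2\le2\epsilon^2o^2+\frac{\epsilon^2(x^*)^2}8,\qquad\psi^0\ge\frac o8,\qquad x^*\le u.\tag{7}$$

In the reward form, $p^0\in[1/8,1/2]$ and $|p-p^0|=\kappa|\psi-\psi^0|$. The coin contributes at most $(\psi-\psi^0)^2/7$, and (5) follows.

In the budget form, $p^0=\rho u+\kappa\psi^0\le5/8$. If $u=0$, both biases vanish. Otherwise the coin contributes at most
$$\frac{4\kappa^2(\psi-\psi^0)^2}{\rho u+\kappa\psi^0}.$$
Under (6), this is at most $16\kappa\epsilon^2w_c\le2\epsilon^2w_c$. Under (7), it is at most
$$64\kappa\epsilon^2o+\frac{\kappa^2\epsilon^2x^*}{2\rho}\le8\epsilon^2+\frac{\epsilon^2x^*}{128\rho}.$$
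Since $1/\rho\le SA\le16J$, this proves (5). The lower bound on $\rho$ is used nowhere else.

**Step 3: guessing before the codeword stands out.** For $\theta\in\Theta$, let $\Lambda_t(\theta)$ be the likelihood ratio of $\mathcal H_t$ under $\theta_c=\theta$ with respect to $\mathbb Q$. It is well defined by Step 2. Let $\bar\Lambda_t$ be its average over $\Theta$. The posterior of $\theta_c$ is
$$\mu_t(\theta)=\frac{\Lambda_t(\theta)}{|\Theta|\bar\Lambda_t}.$$
Let $\tau_c$ be the first $t\le T$ at which
$$\Lambda_t(\theta_c)>e^{n/32}\quad\text{or}\quad\bar\Lambda_t<e^{-n/32},$$
with $\tau_c=\infty$ if there is none. This is a stopping time for the filtration generated by $\theta_c$ and the history. On $\{\tau_c\ge t\}$, we have $\mu_{t-1}(\theta_c)\le e^{-n/16}$.

Condition on $\mathcal H_{t-1}$ and on $c_t=c$. For each guess $i$, define
$$m_i=\sum_{\theta:\ \phi_t(\theta)=i}\mu_{t-1}(\theta)\,\mathbf 1\{\mu_{t-1}(\theta)\le e^{-n/16}\}.$$
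The request is independent of $(\theta_c,\mathcal H_{t-1})$. The weights $x_i(q_t)$ are determined by the history and the request, and sum to at most 1. Therefore the conditional mean of $x_t^*\mathbf 1\{\tau_c\ge t\}$ is at most $\mathbb E_{\phi_t}\max_im_i$.

The values $\phi_t(\theta)$ are independent and uniform. Thus $\mathbb Em_i\le1/J$ and $\sum_i\operatorname{Var}(m_i)\le e^{-n/16}$, which give
$$\mathbb E_{\phi_t}\max_im_i\le\frac1J+\Big(\sum_i\operatorname{Var}(m_i)\Big)^{1/2}\le\frac1J+e^{-n/32}\le\frac2J.$$
We conclude that
$$\mathbb E\big[x_t^*\,\mathbf 1\{c_t=c,\ \tau_c\ge t\}\big]\le\frac2{JK}.\tag{8}$$

**Step 4: the codeword rarely stands out.** Write $\Lambda=\Lambda_{\min\{\tau_c,T\}}(\theta_c)$. The chain rule, (5) and (8) give
$$\mathbb E\ln\Lambda=\mathbb E\sum_{t=1}^T\mathbf 1\{\tau_c\ge t\}I_t\le3\epsilon^2\,\mathbb E\sum_{t=1}^Tw_{t,c}+\frac{9\epsilon^2T}K.\tag{9}$$
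Given $\theta_c$, the process $1/\Lambda_t(\theta_c)$ is a nonnegative supermartingale starting at 1. Hence $\mathbb E[-\ln\Lambda]_+\le\mathbb E[1/\Lambda]\le1$. Markov's inequality applied to $[\ln\Lambda]_+$ gives
$$\mathbb P(\Lambda>e^{n/32})\le\frac{32}n(\mathbb E\ln\Lambda+1).$$
Under the marginal law of the history, $1/\bar\Lambda_t$ is also a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $e^{n/32}$ with probability at most $e^{-n/32}$. Thus
$$\mathbb P(\tau_c\le T)\le\frac{32}n(\mathbb E\ln\Lambda+1)+e^{-n/32}.\tag{10}$$

**Step 5: averaging over probes.** Remove the conditioning in (8)–(10) and average over $c$. Since $\sum_cw_{t,c}\le1$ and $\epsilon^2T\le nK/4096$,
$$\frac1K\sum_c\mathbb P(\tau_c\le T)\le\frac{384\epsilon^2T}{nK}+\frac{32}n+e^{-n/32}\le\frac14$$
for large $n$. The index $c_t$ is independent of each event $\{\tau_c<t\}$. Together with (8), this yields
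$$\mathbb E\,x_t^*\le\frac2J+\frac1K\sum_c\mathbb P(\tau_c<t)\le\frac12.\qquad∎$$

## D LOWER BOUND FOR FEW REQUEST TYPES

**Proof of Lemma 5.4.** Generate the outcomes of probes in advance. For each $c$, draw an i.i.d. sequence specifying, for each use of $c$, whether the next state is a tag or a test state and which index $j$ it has. This sequence is independent of all $Z_c$ and $\theta_c$. For each pair $(c,j)$, draw a stack of conditionally i.i.d. signs with mean $\epsilon\theta_{cj}$. Whenever probe $c$ leads to a test state with index $j$, use the next sign of that stack. In the unmetered setting, $(Z_c,\theta_c)$ affects the observations only through these stacks.

We first compare the laws of the first $m$ signs $b_1,\dots,b_m$ of one stack under the two values of $Z_c$. Given $Z_c=z$, their density with respect to the uniform law is
$$\int\prod_{l=1}^m(1+\epsilon\vartheta b_l)\,\nu_z(d\vartheta)=\sum_{I\subseteq[m]}\epsilon^{|I|}\Big(\int\vartheta^{|I|}\,\nu_z(d\vartheta)\Big)\prod_{l\in I}b_l.$$
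The terms with $|I|\le k$ agree for $z=0$ and $z=1$, and the products $\prod_{l\in I}b_l$ are orthonormal. By Cauchy–Schwarz and $m\epsilon^2\le k/64$, the total variation distance is at most
$$\Big(\sum_{l>k}\binom ml\epsilon^{2l}\Big)^{1/2}\le\Big(\sum_{l>k}\big(em\epsilon^2/l\big)^l\Big)^{1/2}\le2^{-k}.$$
Given $Z_c$, the $n$ stacks of $c$ are independent. The joint laws of their first $m$ signs are therefore within total variation distance $n2^{-k}\le1/32$.

Fix $t$. Let $\mathcal E_c$ be the event that no stack of $c$ has supplied more than $m$ signs before episode $t$. Let $V_c$ be the value that $w_{t,c}$ would take if request $c$ arrived in episode $t$.

The variable $V_c\mathbf 1_{\mathcal E_c}\in[0,1]$ is a function of the first $m$ signs in each stack of $c$ and of variables independent of these stacks and of $Z_c$. To compute it, simulate the algorithm and return 0 if a further sign is needed. Hence
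$$\big|\mathbb E[V_c\mathbf 1_{\mathcal E_c}(2Z_c-1)]\big|\le\frac1{64}.$$

It remains to bound the probability that $\mathcal E_c$ fails. Each episode uses at most one probe, so at most $K/32$ probes are used more than $N$ times. Among the first $N$ uses of $c$, the number that draw from stack $(c,j)$ is binomial with parameters $N$ and $1/(2n)$. It exceeds $m$ with probability at most
$$\Big(\frac{eN}{2nm}\Big)^m\le2^{-m}\le2^{-k}.$$
A union bound over $j$ gives $\frac1K\sum_c\mathbb P(\mathcal E_c\text{ fails})\le\frac1{32}+\frac1{32}$. Since $c_t$ is uniform and independent of the past and of the parameters,
$$\mathbb E[w_{t,c_t}(2Z_{c_t}-1)]=\frac1K\sum_c\mathbb E[V_c(2Z_c-1)]\ge-\frac1{64}-\frac1{16}\ge-\frac18.\qquad∎$$

## E AUXILIARY RESULTS

**Lemma E.1** (Gilbert–Varshamov). *There is a set $\Theta\subseteq\{\pm1\}^n$ of size at least $e^{n/8}$ whose distinct elements differ in at least $n/4$ coordinates.*

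*Proof.* By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points. Choose codewords greedily, deleting the ball around each. ∎

**Lemma E.2** (Cai and Low, 2011, Lemma 1; see also Lepski et al., 1999). *For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments of orders $1,\dots,k$ agree and which satisfy*
$$\int|\vartheta|\,\nu_1(d\vartheta)-\int|\vartheta|\,\nu_0(d\vartheta)=2\delta_k.$$
*Here $\delta_k$ is the error of the best uniform approximation to $|\vartheta|$ on $[-1,1]$ by polynomials of degree at most $k$. By Bernstein's theorem, recalled in the same paper, $k\delta_k$ converges to a positive constant. In particular, $\delta_k=\Omega(1/k)$.*
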